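# Dynamic Pricing and Learning with Discounting and Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng, Dawande, Janakiraman, and Qi (2024) show that a seller who learns a parametric choice model under a discount factor $\rho$ can achieve regret $\mathcal O(\sqrt H)$, where $H=1/(1-\rho)$. We determine how far such a policy can be simplified. We consider randomized $M$-state machines over an infinite horizon. A *clocked* machine may consult the date, and a *stationary* machine may not. We add to the assumptions of Feng et al. that the optimal price is not constant and that the revenue loss is quadratic in the pricing error. For every analytic demand class, we prove lower bounds of $\Omega(H/M^2)$ for clocked machines and $\Omega(H/M)$ for stationary machines. We attain both up to an additive $\mathcal O(\sqrt H)$, for any fixed number of parameters. Without analyticity, stationary machines can achieve $\mathcal O(\sqrt H+H/M^{2/3})$, and we construct an eight-parameter class on which they all incur $\Omega(H/M^{2/3})$. The number of states needed for regret $\mathcal O(\sqrt H)$ in these three cases is therefore of exact order $H^{1/4}$, $H^{1/2}$, and $H^{3/4}$. For the lower-bound class of Feng et al., we also find the exact coefficient of $H/M$ as $\rho\to1$ and then $M\to\infty$.

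**Keywords:** *dynamic pricing, learning, discounting, finite-state policies, lower bounds*

## 1 Introduction

A seller who does not know the demand curve has to test prices and remember something about the results. Feng et al. (2024) [henceforth, FDJQ] study this problem with discounted revenue in the choice model of Broder and Rusmevichientong (2012) [henceforth, BR]. Over an infinite horizon, they obtain regret $\mathcal O(\sqrt H)$, where $H=1/(1-\rho)$, and they exhibit a class on which this order is optimal.

An infinite-horizon discounted problem looks the same on every date. It is therefore natural to solve it with a fixed rule, such as a chart whose boxes each name a price and say where to go after a sale or a refusal. Finite-state controllers of this kind are a standard way to represent policies for discounted problems with hidden information (Hansen 1998). Their size is a standard measure of the complexity of a strategy (Rubinstein 1986).

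The policy of FDJQ follows a calendar and keeps a sales count for each of $k$ test prices. Implemented directly, it uses on the order of $H^{k/2}$ states in addition to the calendar. We ask how much of this is needed, how much the calendar is worth, and how the regret grows when the seller has fewer states.

### 1.1 Summary of Contributions

The table gives our bounds on the minimax discounted regret of $M$-state policies, under Assumptions 1–3 of Section 2. The bounds contain no logarithmic factors, and their constants depend only on the demand class.

| Demand class | Policy | Lower bound | Upper bound | States for $\mathcal O(\sqrt H)$ regret |
|---|---|---|---|---|
| Any analytic class | Clocked | $H/M^2$ | $\sqrt H+H/M^2$ | $\Theta(H^{1/4})$ |
| Any analytic class | Stationary | $H/M$ | $\sqrt H+H/M$ | $\Theta(H^{1/2})$ |
| A hardest class | Stationary | $H/M^{2/3}$ | $\sqrt H+H/M^{2/3}$ | $\Theta(H^{3/4})$ |

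Section 2 establishes the first two rows (Theorems 1 and 2). The first says that a seller with a calendar needs only a constant multiple of the states required to store the final price. The second says that removing the calendar squares this number.

Section 3 establishes the third row. Theorem 3 constructs one class that is hard for all $M$ and $\rho$, and Theorem 4 shows that no class satisfying our assumptions is harder. Section 4 computes an exact constant for the class used in the lower bounds of BR and FDJQ (Theorem 5).

### 1.2 Technical Highlights

Discounting is equivalent to restarting the machine with probability $1-\rho$ in each period. The discounted regret of a stationary policy can thus be written as an average over random spanning trees of its state graph. We show that the Fisher information of this random tree integrates to $\mathcal O(M)$ along a segment of parameters, whichever prices the states post.

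A direct search for the optimal price stores an estimate while it runs a test, so it needs the most storage just when the test is hardest. Our policies for analytic classes learn the digits of the optimal price in the opposite order, starting with the least significant. The hardest measurement is then made when almost nothing is stored. A power-series representation lets us do this without storing an accurate estimate of the parameter vector.

In our hard class, the last digit of the optimal price can be learned in two ways. The first is to detect a tiny revenue difference near the optimum, which takes many states at every possible location of the optimum. The second is to learn the parameters at the test prices and compute the digit from them. We choose this function so that no small machine computes it.

### 1.3 Literature Review

Learning with finitely many states goes back to Cover (1969), who allows a clock, and to Hellman and Cover (1970), who do not. Cover and Hellman (1970) treat the two-armed bandit under a long-run criterion.

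The closest earlier result is due to Leighton and Rivest (1986). They show that the best limiting mean squared error of an $M$-state estimator of one coin's bias is $\Theta(1/M)$; see also Samaniego (1973) and Berg et al. (2021). We take from them the idea of combining spanning trees with an information inequality. Theorem 1(i) extends their lower bound to a controlled family of coins whose biases are different nonlinear functions of the parameter. Their setting has no cost of sampling, whereas our policies must economize on states and experiments together. Braverman et al. (2021) study the tradeoff between states and samples for testing a coin with a clock.

Our policies borrow three further ideas. Recovering a number from its residues, starting with the finest, comes from phase estimation (Kitaev 1995). Reducing error probabilities through runs comes from Cover (1969). Simulating analytic functions of a coin's bias is the subject of Nacu and Peres (2005).

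In pricing, Kleinberg and Leighton (2003) obtain square-root regret, up to logarithms, without a parametric model. Other restrictions on pricing policies have also been studied, such as markdown constraints (Jia et al. 2024). We are not aware of earlier tight bounds on the number of states in the model of BR, with or without discounting.

## 2 Incorporating Finite Memory in the Discounted Model

A class $\mathcal C=(\mathcal P,\mathcal Z,d)$ consists of a price interval $\mathcal P=[p_{\min},p_{\max}]\subset\mathbb R_+$, a compact convex set $\mathcal Z\subset\mathbb R^n$, and purchase probabilities $d(p;z)$ that are nonincreasing in $p$. One customer arrives in each period. The expected revenue is $r(p;z)=p\,d(p;z)$. Our first two assumptions are those of BR and FDJQ.

**Assumption 1.** *The function $d$ is bounded away from 0 and 1. The revenue has a uniformly bounded second derivative in $p$. It has a unique maximizer $p^*(z)$, which is Lipschitz in $z$.*

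**Assumption 2.** *There are test prices $\bar p_1,\dots,\bar p_k$ for which the map $q(z)=(d(\bar p_i;z))_{i\le k}$ is injective. The Fisher information matrix from one offer at each test price is uniformly positive definite on $\mathcal Z$.*

Let $\ell(p;z)=r(p^*(z);z)-r(p;z)$. We add the following assumption.

**Assumption 3.** *The function $p^*$ is not constant. There are constants $0<\underline c\le\overline c$ such that, for all $p$ and $z$,*
$$\underline c\,(p-p^*(z))^2\le\ell(p;z)\le\overline c\,(p-p^*(z))^2 .$$

We call a class *analytic* if $d$ and $p^*$ extend to real-analytic functions on neighborhoods of their domains. The usual linear, logit, and exponential classes are analytic and have quadratic loss when the unconstrained optimal price always lies in $\mathcal P$. The lower-bound class of BR and FDJQ is
$$\mathcal C_{LB}:\qquad \mathcal P=[3/4,5/4],\quad \mathcal Z=[1/3,1],\quad d(p;z)=\tfrac12+z(1-p).$$
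It is analytic and satisfies all three assumptions, with $p^*=\frac12+\frac1{4z}$ and $\ell=z(p-p^*)^2$.

**Policies.** A *clocked $M$-state policy* draws its initial state from a law $\nu$ on $\{1,\dots,M\}$. In period $t$ and state $i$, it posts a price $p_t(i)$, observes the purchase indicator $y$, and moves to state $j$ with probability $K_t(j\mid i,y)$. The policy is *stationary* if $p_t$ and $K_t$ do not depend on $t$.

Thus the state and, if available, the date determine the price, and random choices are remembered only through the state. A policy may be designed with knowledge of $\mathcal C$, $M$, and $\rho$.

**Regret.** Let $P_t$ be the price in period $t$. The regret is $\sum_{t\ge1}\rho^{t-1}\,\mathbb E\,\ell(P_t;z)$. We write $R^{\rm s}(M,\rho)$ for the infimum, over stationary $M$-state policies, of the supremum of the regret over $\mathcal Z$. We define $R^{\rm c}(M,\rho)$ in the same way for clocked policies. The letters $c$ and $C$ denote positive constants that depend only on the class and may change from line to line.

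### 2.1 Lower Bounds on the Regret

**Theorem 1.** *Suppose that Assumptions 1 and 3 hold. Then, for all $M\ge1$ and $\rho\in[0,1)$:*

*(i) If $d$ is twice continuously differentiable in $z$, with first and second derivatives bounded uniformly in $p$, then $R^{\rm s}(M,\rho)\ge cH/M$.*

*(ii) $R^{\rm c}(M,\rho)\ge cH/M^2$.*

Part (ii) reflects only the fact that at most $M$ prices are available on any date. Part (i) shows that a stationary policy can resolve only about $\sqrt M$ price levels.

### 2.2 Asymptotically Tight Learning Algorithms

Choose the unit of money so that $p_{\max}\le1/2$. Let $\|x\|_\Delta$ be the distance from $x$ to $\Delta\mathbb Z$. Our policies use a subroutine, constructed in Lemma A.4, that estimates $p^*$ modulo $\Delta$. It returns one of 100 values, and with probability at least $15/16$ its error is at most $\Delta/50$.

**Inputs:** An analytic class and an accuracy $\delta=2^{-J}$. Put $\Delta_h=2^h\delta$ and $x_0=0$.

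- **Exploration Phase.** In stage $h=1,\dots,J$:
  1. Call the subroutine with modulus $\Delta_h$ in $\lceil(3/2)^h\rceil$ blocks of $h$ calls each. A block is *consistent* if all its outputs are within $\Delta_h/25$ of its first output, modulo $\Delta_h$.
  2. Let $U_h$ be the first output of the first consistent block, or 0 if there is none.
  3. Let $x_h$ be whichever of $x_{h-1}$ and $x_{h-1}+\Delta_{h-1}$ is closer to $U_h$ modulo $\Delta_h$. Discard everything except $x_h$.
- **Exploitation Phase.** Post forever the price in $\mathcal P$ that is closest to $x_J$ modulo 1.

**Theorem 2.** *For every analytic class satisfying Assumptions 1–3, and all $M\ge1$ and $\rho\in[0,1)$,*
$$R^{\rm c}(M,\rho)\le C\Big(\sqrt H+\frac H{M^2}\Big),\qquad R^{\rm s}(M,\rho)\le C\Big(\sqrt H+\frac HM\Big).$$

By Theorem 1, these bounds are tight for every such class when $M\le H^{1/4}$ and $M\le H^{1/2}$, respectively. For $\mathcal C_{LB}$ they are tight for all $M$.

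**Corollary 1.** *For $\mathcal C_{LB}$, we have $R^{\rm c}=\Theta(\sqrt H+H/M^2)$ and $R^{\rm s}=\Theta(\sqrt H+H/M)$, uniformly in $M$ and $\rho$.*

## 3 Demand Classes That Are Not Analytic

The guarantee of FDJQ does not require analyticity. We now show that the stationary bound in Theorem 2 fails at their level of generality, and we identify the bound that replaces it.

### 3.1 A Lower Bound on the Regret

**Theorem 3.** *There is a class with eight parameters and strongly concave revenue that satisfies Assumptions 1–3 and for which*
$$R^{\rm s}(M,\rho)\ge cH/M^{2/3}\qquad\text{for all }M\ge1\text{ and }\rho\in[0,1).$$

### 3.2 A Matching Learning Algorithm

The matching policy compares revenues on successively finer price grids, using a random walk for each comparison, and then commits to a price. Appendix B.2 gives the details.

**Theorem 4.** *For every class satisfying Assumption 3, and all $M\ge1$ and $\rho\in[0,1)$,*
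$$R^{\rm s}(M,\rho)\le C\big(\sqrt H+H/M^{2/3}\big).$$
*The policy and the constant depend on the class only through $\mathcal P$, $\underline c$, and $\overline c$.*

On the class of Theorem 3, therefore, knowing the parametric form improves the regret of a stationary policy by at most a constant factor when $M\le H^{3/4}$.

## 4 The Exact Cost of Limited Memory for a Patient Seller

We now let $\rho\to1$ before letting $M$ grow. In this regime the cost of memory dominates the cost of exploration.

**Theorem 5.** *For $\mathcal C_{LB}$, let $\kappa=\frac14-\frac{\ln3}{64}\approx0.233$. As $M\to\infty$,*
$$\inf_{0\le\rho<1}\frac{R^{\rm s}(M,\rho)}H\ge\frac{\kappa-o(1)}M,\qquad \limsup_{\rho\to1}\frac{R^{\rm s}(M,\rho)}H\le\frac{\kappa+o(1)}M .$$

## 5 Concluding Remarks

Three questions remain open.

- How much smoothness, short of analyticity, allows a stationary policy with $\mathcal O(\sqrt H)$ states to achieve regret $\mathcal O(\sqrt H)$?
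- How many states does a clocked policy need on the hardest classes? Theorems 1 and 4 place the order between $H^{1/4}$ and $H^{3/4}$.
- Our policies use random transitions. Can deterministic machines attain the same orders?

## Appendix A Proofs of the Results in Section 2

### A.1 Proof of Theorem 1

**Preliminary Results**

Fix a stationary policy with state $S_t$ in period $t$, and let
$$\pi(j)=(1-\rho)\sum_{t\ge1}\rho^{t-1}\Pr(S_t=j).$$
The regret equals $H\sum_j\pi(j)\,\ell(p(j);z)$. Define
$$Q(i,j)=a_{ij}\,d(p(i);z)+b_{ij}\,\big(1-d(p(i);z)\big),\tag{A-1}$$
where $a_{ij}=\rho K(j\mid i,1)+(1-\rho)\nu(j)$ and $b_{ij}=\rho K(j\mid i,0)+(1-\rho)\nu(j)$.

A *tree rooted at $j$* assigns one outgoing edge to every state other than $j$, so that all paths lead to $j$. The weight $W_\tau$ of a tree $\tau$ is the product of $Q$ over its edges.

**Lemma A.1.** *We have $Z:=\sum_\tau W_\tau>0$ and $\pi(j)=Z^{-1}\sum_{\tau\text{ rooted at }j}W_\tau$.*

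*Proof.* The definition of $\pi$ gives $\pi Q=\pi$. Under $Q$, every state leads to every state in the support of $\nu$, so there is exactly one closed class. The Markov chain tree theorem (see Leighton and Rivest 1986) states that the stationary law of such a chain is given by this formula. ■

Since $a_{ij},b_{ij}\ge0$, the set of edges with $Q(i,j)>0$ does not depend on $z$. On these edges,
$$\Big|\frac{\partial\log Q(i,j)}{\partial d}\Big|\le\frac1{\min\{d,1-d\}}.\tag{A-2}$$

**Proof of Theorem 1**

Choose a segment $z(x)$, $x\in[0,1]$, whose endpoints have optimal prices at a distance $D>0$.

*(i)* Let primes denote derivatives in $x$, and consider only trees of positive weight. By (A-1), (A-2), and the smoothness assumption, there is a constant $A\ge1$, independent of the policy, such that
$$|(\log W_\tau)'|\le AM,\qquad|(\log W_\tau)''|\le AM .$$
Let $\mu_x(\tau)=W_\tau/Z$. The Fisher information of this law is
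$$I(x)=\operatorname{Var}_{\mu_x}\big[(\log W_\tau)'\big]=(\log Z)''-\mathbb E_{\mu_x}(\log W_\tau)''.$$
Also, $|(\log Z)'|=|\mathbb E_{\mu_x}(\log W_\tau)'|\le AM$. Hence $\int_0^1I(x)\,dx\le3AM$. The curve $x\mapsto\sqrt{\mu_x}$ has Euclidean speed $\frac12\sqrt{I(x)}$, so its length is at most $\frac12\sqrt{3AM}$.

Let $N=\lceil\sqrt{3AM}\rceil$. By continuity, there are points $x_0<\dots<x_N$ whose optimal prices are spaced $D/N$ apart. For some consecutive pair, the vectors $\sqrt{\mu_x}$ are within distance $1/2$. The total variation distance between the two tree laws is then at most $1/2$. The same holds for the laws $\pi$ and $\tilde\pi$ of their roots. The two regrets therefore sum to at least
$$H\underline c\sum_j\min\{\pi(j),\tilde\pi(j)\}\,\frac{D^2}{2N^2}\ge\frac{H\underline cD^2}{4N^2}\ge\frac{cH}M .$$

*(ii)* Choose $2M$ parameters whose optimal prices are spaced $D/(2M)$ apart. In any period, at least half of these prices are at a distance of at least $D/(4M)$ from all $M$ available prices. The average regret over these parameters is thus at least $H\underline cD^2/(32M^2)$. ■

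### A.2 Proof of Theorem 2

**Preliminary Results**

We count states as follows. Holding a variable during a procedure multiplies the number of states by the number of values of that variable. For stationary procedures run in sequence, the state counts add. For clocked procedures of fixed duration run in sequence, states can be reused, so only the largest count matters. Any calculation made between two customers is part of one transition.

**Lemma A.2.** *Consider a walk that starts at 0, steps up with probability $u$, steps down with probability $v$, and otherwise stays put, where $u+v>0$. It stops at $\pm b$ for a positive integer $b$. Its expected duration is at most $b^2/(u+v)$. It stops on the side opposite to its drift with probability at most $\exp(-2b|u-v|/(u+v))$.*

*Proof.* Let $t=|u-v|/(u+v)$. The gambler's ruin formulas bound the error probability by $((1-t)/(1+t))^b\le e^{-2bt}$. They give $b\tanh(b\operatorname{artanh}t)/t\le b^2$ for the expected number of nonzero steps, with the limiting values at $t=0$ and $t=1$. ■

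**Lemma A.3.** *Let $0<\varepsilon\le s\le1$. There is a stationary procedure with at most $C(s/\varepsilon)^2$ states that reads independent copies of a variable $X\in\{-1,0,1\}$ and stops with an estimate $\hat\mu$. For every law of $X$, it reads at most $Cs/\varepsilon^2$ copies in expectation. If $\mathbb E|X|\le s$, then $\mathbb E|\hat\mu-\mathbb EX|\le C\varepsilon$.*

*Proof.* Write $\mu=\mathbb EX$. To compare $\mu$ with a threshold $x\in[-s,s]$, run the following walk. In each step, read a copy of $X$. With probability $1/2$, use it as the increment. Otherwise, use an artificial increment that equals $\pm1$ with probabilities $(s\mp x)/2$ and is 0 otherwise. Then
$$u-v=(\mu-x)/2,\qquad u+v=(\mathbb E|X|+s)/2 .$$
By Lemma A.2, the expected duration is at most $2b^2/s$. If $\mathbb E|X|\le s$, the error probability is at most $e^{-b|\mu-x|/s}$.

Let $L=\lceil\log_2(s/\varepsilon)\rceil$, $w_i=s2^{-i}$, and $x_0=0$. In round $i=0,\dots,L-1$, compare $\mu$ with both $x_i+w_i/4$ and $x_i-w_i/4$, using $b_i=2^{i+2}(L-i)$. If $\mu$ is declared above the first threshold, set $x_{i+1}=x_i+w_i/2$. If not, and it is declared below the second, set $x_{i+1}=x_i-w_i/2$. Otherwise set $x_{i+1}=x_i$. Return $x_L$.

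The value $x_i$ is a multiple of $w_i$ with $|x_i|\le s-w_i$. The number of states is therefore at most $1+C\sum_i2^ib_i\le C4^L$. The expected duration is at most $C\sum_ib_i^2/s\le C4^L/s$.

Now suppose that $\mathbb E|X|\le s$. Say that round $i$ fails if a comparison is wrong although its threshold is at least $w_i/4$ from $\mu$. This has probability at most $2e^{-(L-i)}$. A round that does not fail preserves the inequality $|x_i-\mu|\le w_i$. If the first failure occurs in round $i$, the final error is at most $2w_i$. Hence
$$\mathbb E|x_L-\mu|\le w_L+4\sum_iw_ie^{-(L-i)}\le C\varepsilon.\qquad■$$

**Lemma A.4.** *Consider an analytic class satisfying Assumption 2, and let $\Delta\le1$ be a power of 2. There are clocked and stationary procedures that return a multiple $U$ of $\Delta/100$, modulo $\Delta$, such that*
$$\Pr\big(\|U-p^*(z)\|_\Delta\le\Delta/50\big)\ge15/16\qquad\text{for all }z\in\mathcal Z.$$
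*The clocked procedure has at most $C/\Delta$ states and a fixed duration of at most $C/\Delta^2$. The stationary procedure has at most $C/\Delta^2$ states and an expected duration of at most $C/\Delta^2$.*

*Proof.* **Step 1: A series for the optimal price.** By Assumption 2, the Jacobian of $q$ has rank $n$. By injectivity and compactness, $q^{-1}$ is continuous on $q(\mathcal Z)$. Apply the analytic inverse function theorem to $n$ suitable coordinates of $q$. It shows that each point of $q(\mathcal Z)$ is the center of a complex polydisc carrying a bounded holomorphic function $g$, real at real points, such that $g(q(z))=p^*(z)$ whenever $q(z)$ lies in the polydisc.

Cover $q(\mathcal Z)$ by finitely many of these polydiscs with their radii halved, and apply Cauchy's estimates. We obtain a constant $B\ge1$ with the following property, where $\gamma=1/(16B^2)$. For every $a\in q(\mathcal Z)$, there are real coefficients with $|g_\alpha|\le B^{|\alpha|}$ for all multi-indices $\alpha\ne0$, and
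$$p^*(z)=g_0+\sum_{\alpha\ne0}g_\alpha\,(q(z)-a)^\alpha\qquad\text{whenever }\|q(z)-a\|_\infty\le\gamma .$$

Both procedures begin by offering each test price a constant number of times. This number is chosen so that the vector $\hat q$ of purchase frequencies is within $\gamma/4$ of $q(z)$, in the maximum norm, with probability at least $31/32$. Let $a$ be a point of $q(\mathcal Z)$ nearest to $\hat q$. It takes a bounded number of values and is stored. Let $\mathcal E$ be the event that $\|q(z)-a\|_\infty\le\gamma/2$. Then $\Pr(\mathcal E)\ge31/32$. The error estimates in Steps 2–4 are conditional on a value of $a$ for which $\mathcal E$ holds.

**Step 2: Sampling one term.** Offer $\bar p_i$ for $m=\lceil\gamma^{-2}\rceil$ periods, and let $\bar Y$ be the purchase frequency. Let $\xi_i$ equal $\operatorname{sgn}(\bar Y-a_i)$ with probability $|\bar Y-a_i|$, and 0 otherwise. Then $\mathbb E\xi_i=q_i-a_i$ and $\mathbb E|\xi_i|\le\gamma$.

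Let $X_\alpha$ be a product of independent variables that contains $\alpha_i$ copies of $\xi_i$ for each $i$. Writing $j=|\alpha|$, we have
$$X_\alpha\in\{-1,0,1\},\qquad\mathbb EX_\alpha=(q-a)^\alpha,\qquad\mathbb E|X_\alpha|\le\gamma^j .$$
One copy takes $mj$ periods. With a clock it takes at most $C$ states, which hold a sales count and the running product. Without a clock it takes at most $Cj$ states.

Let $\varepsilon=\lambda\Delta$, where $\lambda$ is a small power of 2 to be fixed in Step 5. Retain the indices $\alpha\ne0$ with $(8B)^{-j}\ge\varepsilon$. Each omitted term has absolute value at most $(16B)^{-j}\le2^{-j}\varepsilon$. Since $\sum_\alpha2^{-|\alpha|}=2^k$, the omitted terms total at most $C\varepsilon$.

**Step 3: Summing with a clock.** For each retained $\alpha$, generate $N_\alpha=4^{-j}\varepsilon^{-2}$ copies of $X_\alpha$. This number is a positive integer. For each copy, round $g_\alpha X_\alpha/N_\alpha$ randomly and without bias to an adjacent multiple of $\varepsilon^2$. Add the result to an accumulator that is kept modulo $\Delta$.

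Before reduction modulo $\Delta$, the total has mean $\sum g_\alpha\mathbb EX_\alpha$, summed over the retained indices. Its variance is at most
$$\sum_\alpha\Big(\frac{B^{2j}\gamma^j}{N_\alpha}+N_\alpha\varepsilon^4\Big)=2\varepsilon^2\sum_\alpha4^{-j}\le C\varepsilon^2 .$$
The accumulator has $\Delta/\varepsilon^2=\lambda^{-2}/\Delta$ values. The schedule does not depend on the observations, and it lasts $\sum_\alpha mjN_\alpha\le C\varepsilon^{-2}$ periods.

**Step 4: Summing without a clock.** Process the retained indices in a fixed order, again keeping an accumulator modulo $\Delta$. Before processing $\alpha$, round the accumulator to a multiple of $2^{-j}\varepsilon$, so that it has $2^j/\lambda$ values. Estimate $\mathbb EX_\alpha$ by Lemma A.3, with $s=\gamma^j$ and accuracy $\varepsilon(2B)^{-j}$. This accuracy is at most $s$ because $\alpha$ is retained. Then add $g_\alpha$ times the estimate to the accumulator.

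Rounding and estimation contribute an expected error of at most $C2^{-j}\varepsilon$ for this index, and hence at most $C\varepsilon$ in total. The number of states and the expected duration are at most
$$C\sum_\alpha j\,\frac{2^j}\lambda\,\frac{(8B)^{-2j}}{\varepsilon^2}\le\frac C{\lambda\varepsilon^2}\qquad\text{and}\qquad C\sum_\alpha mj\,\frac{4^{-j}}{\varepsilon^2}\le\frac C{\varepsilon^2},$$
respectively. These two bounds hold whether or not $\mathcal E$ occurs.

**Step 5: The output.** In either procedure, add $g_0$ to the accumulator. On $\mathcal E$, the expected error modulo $\Delta$ is at most $C\lambda\Delta$, with $C$ independent of $\lambda$. By Markov's inequality, we can fix $\lambda$ so that the error exceeds $\Delta/100$ with conditional probability at most $1/32$. Rounding to the nearest multiple of $\Delta/100$ gives $U$. ■

**Proof of Theorem 2**

*Accuracy of a stage.* Call an output in stage $h$ *accurate* if it is within $\Delta_h/50$ of $p^*$ modulo $\Delta_h$. A block of accurate outputs is consistent. If a consistent block contains an accurate output, its first output has error at most $3\Delta_h/50<\Delta_h/16$.

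Say that stage $h$ *fails* if $\|U_h-p^*\|_{\Delta_h}>\Delta_h/16$. Failure requires that some block has no accurate output, or that no block is entirely accurate. The calls are independent. With $n_h=\lceil(3/2)^h\rceil$, the failure probability is therefore at most
$$n_h16^{-h}+\exp\big(-n_h(15/16)^h\big)\le C8^{-h}.$$

*Accuracy of the final price.* Let $e_h=\|x_h-p^*\|_{\Delta_h}$. The two candidates for $x_h$ are opposite points on a circle of length $\Delta_h$, so the chosen one is within $\Delta_h/4$ of $U_h$. Hence $e_h\le5\Delta_h/16$ if stage $h$ succeeds.

Suppose that stage $h+1$ also succeeds. One candidate for $x_{h+1}$ has error $e_h$ modulo $\Delta_{h+1}$. Its distance from $U_{h+1}$ is at most $7\Delta_h/16<\Delta_{h+1}/4$. This candidate is therefore chosen, and $e_{h+1}=e_h$.

It follows that $e_J\le\Delta_h$, where $h$ is the last stage that fails and $h=0$ if none does. Consequently,
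$$\mathbb Ee_J^2\le\delta^2\Big(1+C\sum_h4^h8^{-h}\Big)\le C\delta^2 .$$
Because $\mathcal P\subset[0,1/2]$, the final price is within $2e_J$ of $p^*$.

*States and duration.* Stage $h$ stores $x_{h-1}$, which has $2^{h-1}$ values, and a bounded amount of information about the blocks. With a clock, it needs at most $C2^h/\Delta_h=C/\delta$ states, and all stages reuse them. Without a clock, it must also count its $hn_h$ calls. The total number of states is then at most
$$C\sum_h2^h\,hn_h\,\Delta_h^{-2}\le C\delta^{-2}\sum_hh(3/4)^h\le C\delta^{-2}.$$
Exploitation uses $1/\delta$ states. In both cases, the expected duration of exploration is at most $C\sum_hhn_h\Delta_h^{-2}\le C\delta^{-2}$.

*Regret.* The regret is at most $C\delta^{-2}+CH\delta^2$. Take $\delta$ to be the smallest power of 2 that is at least $\max\{H^{-1/4},C/M\}$ in the clocked case, or at least $\max\{H^{-1/4},\sqrt{C/M}\}$ in the stationary case. If this gives $\delta\ge1$, then $H$ or $M$ is bounded by a constant, and a fixed price satisfies the theorem. ■

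### A.3 Proof of Corollary 1

It remains to show that every randomized policy has worst-case regret at least $c\sqrt H$. Let $T\to\infty$ in inequality (A-1) of FDJQ. For $\rho\ge16/17$, it gives two parameters, depending only on $\rho$, at which the regrets of any deterministic policy sum to at least $c\sqrt H$. Conditioning on the policy's random choices extends this to randomized policies. For $\rho<16/17$, the worst-case loss in the first period suffices. ■

## Appendix B Proofs of the Results in Section 3

### B.1 Proof of Theorem 3

We use the following form of a theorem of Warren (1968); see Goldberg and Jerrum (1995).

**Lemma A.5.** *If $N\ge V$, then $N$ real polynomials of degree at most $D\ge1$ in $V$ variables take at most $(8eDN/V)^V$ sign vectors in $\{-1,0,1\}^N$.*

**Step 1: The class.** Let $\mathcal P=[1,2]$ and $z=(x,y)\in[1.2,1.4]\times[0,1]^7$. Fix smooth functions, each bounded by 1 in absolute value, as follows:

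- The functions $\phi_1,\dots,\phi_7$ have disjoint supports in $(1.6,2)$, and $\phi_l(\bar p_l)=1$ for some $\bar p_l$.
- The function $\psi$ is supported in $(-1,1)$, and $\psi(v)=v$ for $|v|\le1/2$.
- The function $\chi$ is supported in $(-1,1)^7$, and $\chi(0)=1$.

Let $\delta_m=2^{-m}$, and let $m_0\ge4$ be a large constant. For each $m\ge m_0$, pack disjoint cubes $\omega+\delta_m(-1,1)^7$ into the slab $\{y\in[0,1]^7:\frac1{m+1}<y_1<\frac1m\}$. The set $\Omega_m$ of their centers can be chosen so that
$$c\,128^m/m^2\le|\Omega_m|\le128^m .$$
For a small $\epsilon>0$ and signs $\sigma_\omega\in\{-1,1\}$ to be chosen in Step 2, define
$$r^0(p;z)=\frac12-\epsilon(p-x)^2+\epsilon^2\sum_{l=1}^7y_l\phi_l(p),$$
$$r(p;z)=r^0(p;z)+\epsilon^2\sum_{m\ge m_0}\sum_{\omega\in\Omega_m}\sigma_\omega\,\delta_m^2\,\psi\Big(\frac{p-x}{\delta_m}\Big)\chi\Big(\frac{y-\omega}{\delta_m}\Big).$$
Put $d=r/p$ and $d^0=r^0/p$.

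For each $y$, at most one term of the double sum is nonzero. Its first two derivatives in $p$ are bounded uniformly in $m$. We can therefore fix $\epsilon\le1/20$, independently of the signs, so that $-3\epsilon\le r''\le-\epsilon$, the function $d$ decreases in $p$, and both $d$ and $d^0$ lie in $[1/5,3/5]$. The first-order condition gives
$$p^*(z)=x+\frac\epsilon2\sum_m\sum_{\omega\in\Omega_m}\sigma_\omega\,\delta_m\,\chi\Big(\frac{y-\omega}{\delta_m}\Big).\tag{A-3}$$
The summands have disjoint supports and a common Lipschitz constant, so $p^*$ is Lipschitz. Assumptions 1 and 3 follow.

At the prices $1,\bar p_1,\dots,\bar p_7$, we have $d=d^0$. The first of these purchase probabilities determines $x$, and the others then determine $y$. Their Jacobian is bounded and triangular, with diagonal entries bounded away from zero. This verifies Assumption 2.

**Step 2: Signs that no small machine computes.** Fix $m$ and let $\bar M=8^m$. Consider any stationary $\bar M$-state policy, any $\rho$, and any $x$. For $\omega\in\Omega_m$, let $\pi^0_\omega$ be the discounted state distribution under the demand curve $d^0(\cdot;x,\omega)$. Define the *pattern* $(s_\omega)_{\omega\in\Omega_m}$ by
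$$s_\omega=1\ \text{ if }\ \pi^0_\omega\{j:p(j)>x\}>1/2,\qquad s_\omega=-1\ \text{ otherwise}.$$

By (A-1), each $Q(i,j)$ is an affine function of $\omega\in\mathbb R^7$, so it is described by eight real coefficients. Put $t_j=1$ if $p(j)>x$ and $t_j=-1$ otherwise. By Lemma A.1, $s_\omega=1$ exactly when
$$\sum_jt_j\sum_{\tau\text{ rooted at }j}W_\tau>0 .$$
For fixed $\omega$, the left side is a polynomial of degree at most $\bar M$ in the affine coefficients and the $t_j$. There are at most $9\bar M^2=9\cdot64^m$ of these variables.

By Lemma A.5, the number of patterns that arise from all policies, all $\rho$, and all $x$ is at most $\exp(Cm64^m)$. If $m_0$ is large, this is smaller than $2^{|\Omega_m|}$. For every $m\ge m_0$, choose $(\sigma_\omega)_{\omega\in\Omega_m}$ to be a sign vector that is not a pattern. The class is now fixed.

**Step 3: A price window with few states.** Take any stationary $M$-state policy and any $\rho$. Let $m\ge m_0$ be the smallest integer with $8^m\ge M$, and write $\delta=\delta_m$. Add unused states so that there are exactly $\delta^{-3}$.

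There are at least $1/(10\delta)$ disjoint windows $(x-\delta,x+\delta)$ with $x\in[1.2,1.4]$. Fix $x$ so that at most $10\delta^{-2}$ states post a price in its window. By Step 2, there is an $\omega\in\Omega_m$ with $s_\omega\ne\sigma_\omega$. The set
$$\mathcal W=\{j:\sigma_\omega(p(j)-x)\le0\}$$
then satisfies $\pi^0_\omega(\mathcal W)\ge1/2$.

**Step 4: The perturbation goes unnoticed.** We use a localized form of the likelihood-ratio argument of Hellman and Cover (1970). Let $z=(x,\omega)$. The curves $d$ and $d^0$ agree outside the window and differ by at most $\epsilon^2\delta^2$ inside it.

By (A-2), replacing $d^0$ with $d$ changes $\log Q(i,j)$ by at most $5\epsilon^2\delta^2$, and only when state $i$ posts a price in the window. A tree has at most one edge leaving each state. Hence every $\log W_\tau$ changes by at most $50\epsilon^2$. By Lemma A.1, the discounted state distribution under $d$ satisfies
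$$\pi(\mathcal W)\ge e^{-100\epsilon^2}\,\pi^0_\omega(\mathcal W)\ge1/4 .$$
By (A-3), $p^*(z)=x+\sigma_\omega\epsilon\delta/2$. Every state in $\mathcal W$ therefore misses the optimal price by at least $\epsilon\delta/2$. The regret is at least $cH\delta^2\ge cH/M^{2/3}$. ■

### B.2 Proof of Theorem 4

Again normalize $p_{\max}\le1/2$.

*Comparing two prices.* To compare $p$ with $\tilde p$, post one of them at random in each period. After a sale, declare a success with probability equal to the posted price. The probability of a success is then the expected revenue at that price. Step up after a success at $p$ or a failure at $\tilde p$, and step down otherwise. In Lemma A.2, this gives $u+v=1$ and $u-v=r(p;z)-r(\tilde p;z)$. The price $p$ wins if the walk stops at the upper barrier.

*The policy.* Fix an integer $L\ge0$, and put
$$w_i=2^{-i}(p_{\max}-p_{\min}),\qquad G_i=(p_{\min}+w_i\mathbb Z)\cap\mathcal P,\qquad A=\big\lceil\sqrt{2\overline c/\underline c}\,\big\rceil .$$
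Start from $x_0=p_{\min}$. In round $i=0,\dots,L-1$, the candidates are the points of $G_{i+1}$ within $(A+1)w_i$ of $x_i$. There are at most $4A+5$ of them. Go through them in order, comparing each with the current winner, and let $x_{i+1}$ be the final winner. After the last round, post $x_L$ forever.

Let $\beta_i=\overline c\,w_{i+1}^2/(4A+5)$. In round $i$, use barriers at $\pm b_i$ with $b_i=\lceil2(L-i)/\beta_i\rceil\le C4^i(L-i)$.

*Accuracy.* Say that round $i$ fails if some comparison with a revenue gap of at least $\beta_i$ is decided wrongly. By Lemma A.2, this has probability at most $C8^{-(L-i)}$.

Suppose that $|x_i-p^*|\le Aw_i$, as is true for $i=0$. Then some candidate has loss at most $\overline c\,w_{i+1}^2$. If the round does not fail, the winner has loss at most
$$\overline c\,w_{i+1}^2+(4A+5)\beta_i=2\overline c\,w_{i+1}^2,$$
and so $|x_{i+1}-p^*|\le Aw_{i+1}$. If the first failure occurs in round $l$, all later estimates stay within $Cw_l$ of $p^*$. Hence, for every $i\le L$,
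$$\mathbb E(x_i-p^*)^2\le C4^{-i}+C\sum_{l<i}4^{-l}8^{-(L-l)}\le C4^{-i}.$$

*Regret and states.* Given the history before round $i$, the round lasts at most $Cb_i^2$ periods in expectation. Each of these periods loses at most $C((x_i-p^*)^2+w_i^2)$. The regret is therefore at most
$$C\sum_i4^i(L-i)^2+CH4^{-L}\le C\big(4^L+H4^{-L}\big).$$
A state in round $i$ records $x_i$, the two candidates being compared, the one now posted, and the position of the walk. Including the final prices, the number of states is at most $C\sum_i2^ib_i+2^L+1\le C8^L$.

Choose the largest $L$ with $C8^L\le M$ and $2^L\le H^{1/4}$. If there is none, then $M$ is bounded by a constant and a fixed price suffices. ■

## Appendix C Proofs of the Results in Section 4

**Proof of Theorem 5.** Let $\theta=d(3/4;z)=\frac12+\frac z4$. We use the parameter $\eta=\ln\frac\theta{1-\theta}$, which ranges over a compact interval $E\subset(0,\infty)$. Define
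$$f(\eta)=z\Big(\frac{dp^*}{d\eta}\Big)^2=\frac{\theta^2(1-\theta)^2}{z^3}.$$
Then
$$\int_Ef\,d\eta=\frac14\int_{1/3}^1\Big(\frac14-\frac{z^2}{16}\Big)\frac{dz}{z^3}=\kappa .$$

*Lower bound.* For every $p\in\mathcal P$, both $d$ and $1-d$ are convex combinations of $\theta$ and $1-\theta$, with weights that do not depend on $z$. Hence
$$W_\tau=(1-\theta)^{M-1}\sum_{l=0}^{M-1}c_{\tau l}\,e^{l\eta}\qquad\text{for some constants }c_{\tau l}\ge0 .$$
Thus $\pi$ is the law of the root when the pair $(\tau,l)$ is drawn with probability proportional to $c_{\tau l}e^{l\eta}$. The Fisher information of this pair is $\operatorname{Var}(l)=d\,\mathbb E[l]/d\eta$, whose integral over $E$ is less than $M$. The Fisher information $I(\eta)$ of $\pi$ is no larger, so $\int_EI\,d\eta\le M$.

We finish with the integration by parts that underlies the van Trees inequality. Let $\bar R$ be the policy's worst-case regret divided by $H$, so that $\sum_j\pi(j)(p(j)-p^*)^2\le\bar R/z$. Let $g:E\to[0,1]$ be smooth and vanish at the endpoints, and put $G=g\,z\,dp^*/d\eta$. By the Cauchy–Schwarz inequality,
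$$\int_Efg=\int_E\sum_j\big(p(j)-p^*\big)\frac{d}{d\eta}\big(G\,\pi(j)\big)\le\int_E\sqrt{\bar R/z}\,\big(|G|\sqrt I+|G'|\big)\le\sqrt{\bar R}\,\big(\sqrt{\kappa M}+C_g\big).$$
The constant $C_g$ depends only on $g$. Let $M\to\infty$, and then let $g$ increase to 1 on the interior of $E$. This proves the first claim.

*Upper bound.* We use a birth-and-death machine in the style of Samaniego (1973), with unevenly spaced thresholds. Let $F:[0,1]\to E$ be the quantile function of the density $f/\kappa$, and put $\eta_j=F(j/N)$.

States $0,\dots,N$ post the price $3/4$. After a sale, state $j-1$ moves to $j$ with probability $\frac12e^{-\eta_j}$. After a refusal, state $j$ moves to $j-1$ with probability $\frac12$. To each $j$ divisible by $\lfloor N^{1/4}\rfloor$, attach a *selling state* that posts $p^*(\eta_j)$. Whatever the customer does, this state is entered from $j$ with probability $\frac12$ and returns to $j$ with probability $\zeta>0$. All remaining probability is placed on self-loops. The machine has $(1+o(1))N$ states, so we may take $N=(1-o(1))M$.

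The state graph is a tree, so the chain is reversible. Let $\rho\to1$ and then $\zeta\to0$. Uniformly in $\eta$, the discounted state distribution converges to the law on the selling states with weights proportional to $\exp\sum_{i=1}^j(\eta-\eta_i)$.

Write $\eta=F(s)$. By the trapezoidal rule, the logarithm of this weight is, up to a term that does not depend on $j$,
$$-N\int_s^{j/N}\big(F(t)-F(s)\big)\,dt+\mathcal O\big(|j/N-s|+1/N\big).$$
The function $F$ is smooth, and $F'$ is bounded away from zero. Put $v=(j-Ns)\sqrt{F'(s)/N}$. Uniformly in $s$, the weights are $e^{-v^2/2+o(1)}$ for bounded $v$, and they are at most $Ce^{-cv^2}$ everywhere.

The selling states form a grid of vanishing mesh in an interval of $v$ that contains 0 and whose length tends to infinity. A standard normal variable conditioned on an interval containing 0 has second moment at most 1. Hence $\mathbb Ev^2\le1+o(1)$, uniformly in $s$.

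For bounded $v$, the loss in a selling state is
$$(1+o(1))\,f(\eta)F'(s)\,v^2/N=(\kappa+o(1))\,v^2/N,$$
and it is at most $Cv^2/N$ everywhere. The expected loss is therefore at most $(\kappa+o(1))/N$, uniformly in $\eta$. Choosing $\zeta$ small enough for each $N$ proves the second claim. ■
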